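\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{application}{Application}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
\textbf{NECESSARY AND SUFFICIENT CONDITIONS FOR THE UNIFORM WEAK LAW OF THE RESIDUAL PROCESS OF TIME-DEPENDENT L-STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\textbf{Abstract:}
\end{center}

\noindent We study the uniform weak law of Lo's residual process
\begin{equation}
\beta_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}\,q_t(Y_j(t)), \tag{A}
\end{equation}
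where the $Y_j$ are independent copies of a process with margins $G_t$, the $G_{t,n}$ are the empirical margins and the weights $q_t$ are uniformly bounded. For continuous margins and nonnegative weights satisfying a reverse H\"older inequality, we prove that (A) converges if and only if its linear part is Donsker and its weights are Glivenko--Cantelli. Among weights $h(G_t)$ with $h$ continuous, this criterion is valid for all processes exactly when $h$ or $-h$ is such a weight. For arbitrary margins and weights of any sign, we show that once the unweighted process converges, a uniform law of large numbers on the weights is necessary and sufficient. No entropy condition and no regularity in time are assumed.

\section{Introduction}

Risk measures, inequality coefficients and poverty indices that are followed over time lead to L-statistics depending on a parameter. Their expansion contains a functional empirical process and a residual process, which was singled out by Lo \cite{lo}. Our purpose is to determine when the latter has a uniform weak law.

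To define it, let $X_1,X_2,\dots$ be the coordinates of a product space $(\mathcal X,P)^{\mathbb N}$, let $\Pn$ be their empirical measure and $\Gn=\sqrt n(\Pn-P)$. The time space $\T$ is any Borel subset of a Polish space, and $\|z\|=\sup_{t\in\T}|z(t)|$. Let $Y_t(x)\in\mathbb R$ and $f_t(x)\in[-1,1]$ be given. All families of functions are taken jointly measurable in the index and the variable, so that the suprema below are measurable after completion. Write $G_t$ and $G_{t,n}$ for the distribution functions of $Y_t$ under $P$ and $\Pn$, and put
\[
D_{t,n}=G_{t,n}-G_t,\qquad U_t=G_t(Y_t).
\]
The residual process is
\begin{equation}\label{beta}
\beta_n(t)=\sqrt n\,\Pn[D_{t,n}(Y_t)f_t].
\end{equation}
This is (A) when $f_t=q_t(Y_t)$. For $f_t\equiv1$ it is called the simple process and denoted by $B_n^*$. Inside $P$, $\Pn$ and $\Var$ (the variance under $P$), functions that depend on the sample are held fixed.

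We say that a sequence of processes \emph{converges} if it converges weakly in $\ell^\infty(\T)$ to a tight limit. A family $\{g_t\}$ is \emph{Donsker} if $\Gn g_t$ converges, and \emph{Glivenko--Cantelli} (GC) if $\sup_t|(\Pn-P)g_t|\to_P0$. A continuous function of finitely many uniformly bounded GC families is again GC \cite{vw2}, a fact we use freely.

Theorem 1 of \cite{lo} states that, for $\T=[0,T]$ and continuous increasing margins, $\beta_n$ converges under a H\"older condition of order $1+r$ on the limiting covariance. It is applied to welfare indices in \cite{lsm}. However, the second moment of an increment of $\beta_n$ contains a term of order $1/n$ that this condition does not control, and Remark \ref{false} shows that the statement needs further hypotheses. The recent account \cite{lkd} works with finite-dimensional laws and takes the negligibility of a remainder as a hypothesis.

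Two general methods give sufficient conditions. One may start from the central limit theorem for $\sqrt nD_{t,n}(y)$, uniformly in $(t,y)$, of Kuelbs, Kurtz and Zinn \cite{kkz}. One may also treat $\beta_n$ as a U-process and impose entropy conditions on its kernels, following Arcones and Gin\'e \cite{ag}; see \cite{clv} for rank processes indexed by VC classes. Maurer and Pontil \cite{mp} bound uniform deviations of smooth L-statistics by Gaussian averages, which does not give a weak law.

The conditions obtained here are necessary as well as sufficient. They require only a law of large numbers from the weights, and they cover cases where $\sqrt nD_{t,n}$ does not converge. We also find exactly which continuous scores allow a criterion in terms of the linear part, and we remove the continuity of the margins.

We handle $\sqrt nD_{t,n}$ in an $L^1$ norm, as Kaji \cite{kaji} and Beare and Kaji \cite{bk} do for a single distribution. The main step replaces $G_{t,n}$, by a duality argument, with a law whose density with respect to $G_t$ is $1+O(n^{-1/2})$, at an $L^1$ cost that is small compared with $n^{-1/2}$, uniformly in $t$. Two of our tools are adapted from earlier work. Lemma \ref{comp} combines Boedihardjo's chaining argument \cite{boe} with the localization used in \cite[Section 2.10]{vw}. Lemma \ref{sep}(a) is an instance of a known principle for U-processes (see \cite{ag} and \cite[Chapter 5]{dg}).

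Section \ref{s2} gives the weak law for continuous margins, and Section \ref{s3} shows that its condition on the weights is exact. Section \ref{s4} treats arbitrary margins and Section \ref{s5} returns to L-statistics. The four lemmas used along the way are proved, independently of the theorems, in Section \ref{tools}. A conclusion follows.

\section{Law of the process for continuous margins}\label{s2}

Define the linear part of $\beta_n$ and the remainder by
\[
H_t(y)=P[f_t1_{(Y_t\ge y)}],\qquad N_n(t)=\Gn H_t(Y_t),\qquad R_n=\beta_n-N_n.
\]
By Fubini's theorem $N_n(t)=\sqrt nP[D_{t,n}(Y_t)f_t]$. We measure the size of the weights by functions $w_t:[0,1]\to[0,1]$ such that
\begin{equation}\label{dom}
|f_t|\le w_t(U_t).
\end{equation}
With $W_t(u)=\int_0^uw_t(z)\,dz$, we ask that for some constant $C\ge1$,
\begin{equation}
|u-u'|\,w_t(u)\le C\,|W_t(u)-W_t(u')|,\qquad u,u'\in[0,1],\ t\in\T. \tag{RH}
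\end{equation}
This is a pointwise form of the reverse H\"older condition $RH_\infty$ of \cite{cn}.

The choice $w_t\equiv1$ is always available. Another is $w_t(u)=a_t\prod_{i\le m}|u-z_{i,t}|^{\gamma_i}$, with $\gamma_i\ge0$ and $a_t,z_{i,t}\in[0,1]$. Indeed, on at least half of any interval $I$ the distance to all the $z_{i,t}$ is at least $|I|/(4m)$, so that $C=2(1+4m)^{\sum\gamma_i}$ works.

\begin{theorem}\label{main}
Let the $G_t$ be continuous, and assume \eqref{dom} and \textup{(RH)}.

\noindent\textup{(a)} If $\{W_t(U_t)\}$ is Donsker, the following are equivalent:
\begin{itemize}
\item[(i)] $\beta_n$ converges;
\item[(ii)] $\|R_n\|\to_P0$;
\item[(iii)] $\{f_t\}$ is GC.
\end{itemize}
\noindent\textup{(b)} If $f_t\ge c_0w_t(U_t)$ for some $c_0>0$, then
\[
\beta_n\text{ converges}\iff\{H_t(Y_t)\}\text{ is Donsker and }\{f_t\}\text{ is GC},
\]
and $\{H_t(Y_t)\}$ is Donsker if and only if $\{W_t(U_t)\}$ is.

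Whenever $\beta_n$ converges, its limit is the centered Gaussian process with covariance $\Gamma(s,t)=\operatorname{Cov}(H_s(Y_s),H_t(Y_t))$.
\end{theorem}

\begin{remark}
With $w_t\equiv1$, part (b) says that $B_n^*$ converges if and only if $\{U_t\}$ is Donsker. In that case part (a) settles the question for all bounded weights, of any sign and with or without thresholds.
\end{remark}

The following notation, meaningful for any margins, is used in all the proofs:
\begin{gather*}
d\mu_t=w_t(G_t)\,dG_t,\qquad v_t(y)=\mu_t((-\infty,y)),\qquad V_t=v_t(Y_t),\\
\Lambda_{t,n}(y)=(\Pn-P)[f_t1_{(Y_t<y)}],\\
S_n=\sup_t\sqrt n\int|D_{t,n}|\,d\mu_t,\qquad\lambda_n=\sup_t\int|\Lambda_{t,n}|\,dG_t .
\end{gather*}
We shall also need this consistency property.
\begin{itemize}
\item[(U)] For each $\eta>0$ there is a Borel set $\T_\eta\subset\T$ such that $|f_t|\le\eta$ for $t\notin\T_\eta$, and $\sup_{t\in\T_\eta}\|D_{t,n}\|_\infty\to_P0$.
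\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
By continuity of the margins, $v_t=W_t\circ G_t$ and $V_t=W_t(U_t)$. In the first three steps we assume that $\{V_t\}$ is Donsker. By Lemma \ref{approx}, $N_n$ converges and $S_n=O_P(1)$.

\medskip\noindent\textbf{Uniform consistency.} Let $I=[z,z+l]\subset[0,1]$ with $l>0$. By (RH), the locally Lipschitz function $u\mapsto(W_t(u)-W_t(z))/(u-z)^C$ has a nonpositive derivative almost everywhere on $(z,1]$. Hence $\int_z^1w_t\le l^{-C}\int_Iw_t$. Symmetrically, $\int_0^{z+l}w_t\le l^{-C}\int_Iw_t$. Adding gives
\begin{equation}\label{doubling}
\int_Iw_t\ge\tfrac12\,l^CW_t(1).
\end{equation}
If $D_{t,n}(y)=2l>0$, then $D_{t,n}\ge l$ on $\{x:G_t(y)<G_t(x)\le G_t(y)+l\}$. If $D_{t,n}(y)=-2l<0$, then $D_{t,n}\le-l$ on $\{x:G_t(y)-l\le G_t(x)<G_t(y)\}$. Each of these sets is the preimage under $G_t$ of a subinterval of $[0,1]$ of length $l$. So \eqref{doubling} yields
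\[
\tfrac12W_t(1)\big(\|D_{t,n}\|_\infty/2\big)^{C+1}\le S_n/\sqrt n .
\]
Also $w_t\le2CW_t(1)$, by (RH) with $|u-u'|\ge1/2$. Thus (U) holds with $\T_\eta=\{t:2CW_t(1)\ge\eta\}$.

\medskip\noindent\textbf{Estimate of the remainder.} Fix $\varepsilon>0$, and take $K$, $\Omega_n$, $\tilde G$ and $e=\sqrt n(G_{t,n}-\tilde G)$ from Lemma \ref{approx}. That lemma controls $e$ under the true law, and we need to control it under the empirical law. Write $F=G_{t,n}$ and $\omega=w_t\circ G_t$. Since $d\tilde G\le\frac32dG_t$, (RH) gives
\begin{equation}\label{rhtilde}
\omega(y)|\tilde G(y)-\tilde G(y')|\le\tfrac32C|v_t(y)-v_t(y')|.
\end{equation}
Let $y$ be an atom of $F$ of mass $m$. The quantile function $F^{-1}$ equals $y$ on $J=(F(y)-m,F(y)]$. For any real $z$ we have $\int_J|u-z|\,du\ge m^2/4$, and therefore
\[
m|F(y)-z|\le\int_J|u-z|\,du+\frac{m^2}2\le3\int_J|u-z|\,du.
\]
Take $z=\tilde G(y)$, multiply by $\omega(y)$ and sum over the atoms. Since $\tilde G$ is continuous, $u=\tilde G(\tilde G^{-1}(u))$, and \eqref{rhtilde} gives
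\begin{align*}
\int|F-\tilde G|\,\omega\,dF&\le3\int_0^1\omega(F^{-1}(u))\,|u-\tilde G(F^{-1}(u))|\,du\\
&\le\tfrac92C\int_0^1|v_t(F^{-1}(u))-v_t(\tilde G^{-1}(u))|\,du
=\tfrac92C\int|F-\tilde G|\,d\mu_t.
\end{align*}
The equality follows from Fubini's theorem and
\[
|F(y)-\tilde G(y)|=\int_0^1\big|1_{(F^{-1}(u)\le y)}-1_{(\tilde G^{-1}(u)\le y)}\big|\,du.
\]
By \eqref{dom} and \eqref{key}, we get $|\Pn[e(Y_t)f_t]|\le5C\varepsilon$, and then
\begin{equation}\label{rem}
\|R_n\|\le K\lambda_n+(5C+1)\varepsilon\qquad\text{on }\Omega_n.
\end{equation}

\medskip\noindent\textbf{Proof of (a).} Since $N_n$ converges, (ii) implies (i). The converse is Lemma \ref{sep}(a), which also identifies the limit. Since (U) holds, (ii) implies (iii) by Lemma \ref{lln}(a) and (c). Under (iii), Lemma \ref{lln}(b) and (c) give $\lambda_n\to_P0$, and (ii) follows from \eqref{rem} because $\varepsilon$ is arbitrary.

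\medskip\noindent\textbf{Proof of (b).} For $y<y'$,
\begin{equation}\label{bilip}
c_0\,(v_t(y')-v_t(y))\le H_t(y)-H_t(y')\le v_t(y')-v_t(y).
\end{equation}
So each of the $[0,1]$-valued functions $V_t$ and $H_t(Y_t)$ is a Lipschitz function of the other, with constants free of $t$. By Lemma \ref{comp}, one family is Donsker if and only if the other is. If $\beta_n$ converges, then $\{H_t(Y_t)\}$ is Donsker by Lemma \ref{sep}(a). Both implications now follow from (a).
\end{proof}

\begin{application}
Here is a corrected form of the theorem of \cite{lo}, with a logarithmic modulus in place of $|t-s|^{1+r}$. In the setting of Theorem \ref{main}, let $\T=[0,T]$. Put $A_t=W_t(U_t)$; in case (b) one may instead take $A_t=H_t(Y_t)$. Suppose that $t\mapsto f_t$ and $t\mapsto A_t$ have c\`adl\`ag paths and that, for some $r>0$ and all small $|t-s|$,
\[
\Var(A_t-A_s)\le K_0\,|t-s|\,\big|\log|t-s|\big|^{-2-r}.
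\]
Then $\beta_n$ converges. Indeed, $\{f_t\}$ is GC by the law of large numbers in the supremum norm for bounded c\`adl\`ag processes \cite{rao}. The packing numbers of $[0,T]$ for the semimetric $\Var(A_t-A_s)^{1/2}$ are $O(\delta^{-2}|\log\delta|^{-2-r})$, so their square root is integrable at $0$. Hence $\{A_t\}$ is Donsker by $L^2$ chaining \cite[Theorem 2.2.4]{vw}.
\end{application}

\begin{application}
Let $Y$ be a centered Gaussian process with unit variances, tight in $\ell^\infty(\T)$. Then $\Gn Y_t$ has the law of $Y$, so $\{Y_t\}$ is Donsker. So is its Lipschitz image $\{U_t\}$ \cite[Theorem 2.10.6]{vw}. Hence $\beta_n$ converges exactly when $\{f_t\}$ is GC.

An example is $Y_k=(Z_0+\delta_kZ_k)/(1+\delta_k^2)^{1/2}$, $k\ge3$, with independent standard normal $Z_k$ and $\delta_k=(\log k)^{-3/4}$. It is tight because $Y_k\to Z_0$ almost surely. For $j<k\le m$, the signs of $Y_j$ and $Y_k$ differ with probability at least $\pi^{-1}\arctan\delta_m$, and $\delta_m\log m\to\infty$. By Sudakov's inequality, $\{1_{(Y_k\le0)}\}$ is not Donsker. Thus Theorem \ref{main} applies although the central limit theorem studied in \cite{kkz} fails.
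\end{application}

\section{Exactness of the conditions}\label{s3}

\begin{remark}\label{false}
For general signed weights, no condition on the limiting covariance alone is sufficient. Let $\zeta$ be uniform on $(0,1)$ and let $\xi_1,\xi_2,\dots$ be Bernoulli$(1/2)$, all independent. On $\T=[0,1]$ put $Y_t=(\zeta+\xi_{\lfloor1/t\rfloor})/2$ for $t>0$, $Y_0=Y_1$, and $q_t(y)=\sin4\pi y$. The margins are uniform; an increasing change of variable makes them normal without changing $\beta_n$.

Neither $f_t=\sin2\pi\zeta$ nor $H_t(Y_t)=(\cos2\pi\zeta-1)/(4\pi)$ depends on $t$. So the left side of the hypothesis of \cite[Theorem 1]{lo} vanishes identically. Yet almost surely, for every $n$, there is a $k$ such that the first $n$ copies of $\xi_k$ all vanish. With $r_j$ the rank of $\zeta_j$, we then have
\[
\frac{\beta_n(1/k)}{\sqrt n}=\frac1n\sum_{j=1}^n\Big(\frac{r_j}n-\frac{\zeta_j}2\Big)\sin2\pi\zeta_j\longrightarrow-\frac1{4\pi}.
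\]
\end{remark}

\begin{remark}
The GC condition in Theorem \ref{main}(b) does not follow from the Donsker condition. Take $Y_k=\zeta$, $w_k\equiv1$ and $f_k=(2+\cos2\pi k\zeta)/3$, $k\ge1$. Then $\{U_k\}$ is a single function. But $Pf_k=2/3$, while $\sup_k\Pn f_k=1$ by Dirichlet's theorem on simultaneous approximation.
\end{remark}

We now determine all continuous scores for which the criterion of Theorem \ref{main}(b) is valid.

\begin{theorem}\label{exact}
For a continuous function $h:[0,1]\to[-1,1]$, the following are equivalent.
\begin{itemize}
\item[(i)] For every $\T$ and every process with continuous margins, the process $\beta_n$ with weights $f_t=h(U_t)$ converges as soon as $\{H_t(Y_t)\}$ is Donsker and $\{f_t\}$ is GC.
\item[(ii)] $h$ does not change sign, and $w=|h|$ satisfies \textup{(RH)} for some $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main}(b), applied to $h$ or $-h$, shows that (ii) implies (i). Suppose that (ii) fails.

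\medskip\noindent\textbf{Construction.} Let $X$ be uniform on $[0,1]$. We shall choose intervals $I_k$ of length $l_k$, integers $m_k$, and maps $\sigma_{k,\theta}:I_k\to[0,1]$. An index is
\[
t=(k,\theta,x_1,\dots,x_{m_k}),\qquad k\ge1,\quad\theta\in(0,1],\quad x_i\in I_k.
\]
Set $Y_t=\sigma_{k,\theta}(X)$ if $X\in\{x_1,\dots,x_{m_k}\}$, and $Y_t=X$ otherwise. The margins are uniform, and $H_t(y)=H(y):=\int_y^1h$.

Let $\nu_{n,k}$ be the number of sample points in $I_k$. Almost surely, every index moves at most $\min(m_k,\nu_{n,k})$ sample points. We have $\sup_k|\nu_{n,k}/n-l_k|\to0$, and $m_k/n\to0$ for each $k$. Hence $\{h(Y_t)\}$ is GC provided that
\begin{equation}\label{gc}
l_k\sup_{\theta}\sup_{x\in I_k}|h(\sigma_{k,\theta}(x))-h(x)|\to0\qquad(k\to\infty).
\end{equation}

\medskip\noindent\textbf{Case where $h$ changes sign.} The $C^1$ function $H$ is not monotone, so at some interior point it is strictly above, or strictly below, values that it takes on both sides. By Sard's theorem we can choose a regular value in between. Its nearest crossings on the two sides are points $0<u<u'<1$ with $H(u)=H(u')$ and $h(u)h(u')<0$. There is thus a diffeomorphism $\sigma$ between disjoint neighborhoods of $u$ and $u'$ with $\sigma(u)=u'$ and $H\circ\sigma=H$.

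Take $I_k=[u,u+l_k]$ with $l_k$ small and tending to $0$, and $\sigma_{k,\theta}=\sigma$. Then \eqref{gc} holds, and $H(Y_t)=H(X)$ for all $t$, so the linear part is Donsker.

Let $F_k$ be the distribution function of the variable equal to $\sigma(X)$ on $\{X\in I_k\}$ and to $X$ elsewhere, and put $Q_k(y)=F_k(y)-y$. The continuous function $Q_k$ decreases from $0$ to $-l_k$ on $I_k$, increases back to $0$ on $\sigma(I_k)$, and is locally constant elsewhere. Also $\int Q_kh\,dy=\int H\,dQ_k=0$. Hence
\[
\kappa_k:=\int Q_kh\,dF_k=\int Q_kh\,dQ_k=\frac{l_k^2}2\{h(u)-h(u')+o(1)\},
\]
which is nonzero for all $k$ if the $l_k$ are small enough. When all sample points in $I_k$ are moved, the data form a sample from $F_k$. For its empirical distribution function $F_{k,n}$ we have $\int(F_{k,n}(y)-y)h(y)\,dF_{k,n}(y)\to\kappa_k$ almost surely as $n\to\infty$. So we may choose $m_k=n_k\ge k$ so large that $\|\beta_{n_k}\|\ge k$ with probability at least $1/2$. Thus (i) fails.

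\medskip\noindent\textbf{Case where (RH) fails.} We may assume $h\ge0$. For each $k$ there is an interval $I_k$ with an endpoint $u_k$ such that
\[
h_kl_k>k^3\alpha_k,\qquad\text{where } h_k=h(u_k),\quad\alpha_k=\int_{I_k}h.
\]
Put $\sigma_{k,\theta}(x)=u_k+\theta(x-u_k)$, $n_k=\lceil k^2h_k^{-2}l_k^{-4}\rceil$ and $m_k=\lceil2n_kl_k\rceil$. Then
\[
k\le\sqrt{n_k}\,h_kl_k^2\le\sqrt2\,k,\qquad n_kl_k\ge k^2,\qquad m_k\le3n_kl_k.
\]
Since $\alpha_k\to0$ and $h$ is uniformly continuous, $l_k\max_{I_k}h\to0$, which gives \eqref{gc}. Next,
\[
\E\sup_t|\Gn(H(Y_t)-H(X))|\le\sum_k\alpha_k\frac{\min(m_k,nl_k)}{\sqrt n}.
\]
The $k$th term tends to $0$ as $n\to\infty$, and is at most $\alpha_k\sqrt{m_kl_k}\le\sqrt6\,k^{-2}$. So the sum tends to $0$ and $\{H(Y_t)\}$ is Donsker.

Now let $n=n_k$ and $k\to\infty$. By Chebyshev's inequality, with probability tending to one,
\[
\nu_{n,k}\le m_k\qquad\text{and}\qquad\sum_{X_j\in I_k}|X_j-u_k|\ge nl_k^2/4.
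\]
On this event let the $x_i$ list all sample points in $I_k$, and call the resulting index $t_\theta$. The ranks do not depend on $\theta$. With $D_n(y)=\Pn(X\le y)-y$, the difference $\beta_n(t_\theta)-\beta_n(t_1)$ tends, as $\theta\downarrow0$, to
\[
\frac1{\sqrt n}\sum_{X_j\in I_k}\big\{h_k(X_j-u_k)+D_n(X_j)(h_k-h(X_j))\big\}.
\]
The $X_j-u_k$ all have the same sign. Therefore
\[
2\|\beta_n\|\ge k/4-\sqrt n\|D_n\|_\infty=k/4-O_P(1),
\]
and (i) fails.
\end{proof}

\section{Law of the process for arbitrary margins}\label{s4}

Incomes and losses often have atoms, at zero for instance. In this section the margins are arbitrary and $w_t\equiv1$, so that $\mu_t$ is the law of $Y_t$ and $V_t=G_t(Y_t-)$. With $\Delta$ denoting jumps, put
\[
\tau_n(t)=\sqrt n\sum_y(\Delta D_{t,n}(y))^2.
\]

\begin{theorem}\label{atoms}
\textup{(a)} $B_n^*$ converges if and only if $\{V_t\}$ is Donsker and $\|\tau_n\|\to_P0$.

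\noindent\textup{(b)} If $B_n^*$ converges, then
\[
\beta_n\text{ converges}\iff\|R_n\|\to_P0\iff\{(1-U_t)f_t\}\text{ is GC}.
\]
\noindent\textup{(c)} If $f_t\ge c_0>0$, then $\beta_n$ converges if and only if $B_n^*$ converges and $\{(1-U_t)f_t\}$ is GC.
\end{theorem}

\begin{proof}
\textbf{Jump calculations.} Let $Q=F-G$ be a difference of two distribution functions. For a $C^1$ function $\Psi$ with $\Psi(0)=0$, the chain rule reads
\[
\int_{(-\infty,y]}\Psi'(Q)\,dQ=\Psi(Q(y))+\sum_{x\le y}\{\Psi'(Q(x))\Delta Q(x)-\Delta(\Psi\circ Q)(x)\}.
\]
Each summand is nonnegative when $\Psi$ is convex. Take $\Psi(z)=z^2/2$, then $\Psi(z)=(z^-)^2/2$ with $z^-=\max(-z,0)$, and let $y\to\infty$. Using also $|z|=z+2z^-$, we get
\begin{equation}\label{jump}
\int Q\,dQ=\tfrac12\sum(\Delta Q)^2,\qquad\int Q^-dQ\le0,\qquad\int|Q|\,dQ\le\tfrac12\sum(\Delta Q)^2.
\end{equation}
The first choice of $\Psi$ with finite $y$ gives $Q(y)^2\le2\int|Q|\,d(F+G)$. By \eqref{jump}, this is at most $4\int|Q|\,dG+\sum(\Delta Q)^2$. In particular,
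\begin{equation}\label{sup}
\sqrt n\,\|D_{t,n}\|_\infty^2\le4S_n+\tau_n(t).
\end{equation}

\medskip\noindent\textbf{Proof of (a).} By \eqref{jump}, $B_n^*(t)=-\Gn V_t+\tau_n(t)/2$, and the first term is the linear part. Sufficiency is then clear, and necessity is Lemma \ref{sep}(a).

\medskip\noindent\textbf{Proof of (b).} By (a) and Lemma \ref{approx}, $N_n$ converges and $S_n=O_P(1)$. The first equivalence follows from this and Lemma \ref{sep}(a). By \eqref{sup}, (U) holds with $\T_\eta=\T$, so the GC condition is necessary by Lemma \ref{lln}(a).

For sufficiency, take $K,\Omega_n,\tilde G,e$ from Lemma \ref{approx} and put $\tilde\tau=n^{-1/2}\sum(\Delta e)^2$. Since $\sum(\Delta(\tilde G-G_t))^2\le K^2/n$,
\begin{equation}\label{tt}
\tilde\tau\le2\tau_n(t)+2K^2/\sqrt n,\qquad\tau_n(t)\le2\tilde\tau+2K^2/\sqrt n.
\end{equation}
By \eqref{jump} with $Q=G_{t,n}-\tilde G$, we have $\int|e|\,dG_{t,n}\le\int|e|\,d\tilde G+\tilde\tau/2\le2\varepsilon+\tilde\tau/2$. So \eqref{key} gives, on $\Omega_n$,
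\[
\|R_n\|\le K\lambda_n+3\varepsilon+\|\tau_n\|+K^2/\sqrt n.
\]
As $\lambda_n\to_P0$ by Lemma \ref{lln}(b), we get $\|R_n\|\to_P0$.

\medskip\noindent\textbf{Proof of (c).} In view of (b), it suffices to show that $B_n^*$ converges when $\beta_n$ does. By Lemma \ref{sep}(a), \eqref{bilip} and Lemma \ref{comp}, $\{V_t\}$ is Donsker and $\|R_n\|\to_P0$.

For every real $z$ we have $zf_t\ge c_0z-z^-$. With \eqref{jump}, this gives $\beta_n(t)\ge c_0\tau_n(t)/2-2S_n$. Hence $\|\tau_n\|=O_P(1)$, and (U) holds by \eqref{sup}. Lemma \ref{lln}(a) and (b) now give $\lambda_n\to_P0$. The same inequalities, applied to $e$, give on $\Omega_n$
\[
\|R_n\|+K\lambda_n+\varepsilon\ \ge\ \Pn[e(Y_t)f_t]\ \ge\ \frac{c_0\tilde\tau}2-2\int|e|\,d\tilde G\ \ge\ \frac{c_0\tilde\tau}2-3\varepsilon .
\]
Since $\varepsilon$ is arbitrary, \eqref{tt} shows that $\|\tau_n\|\to_P0$, and (a) applies.
\end{proof}

\section{Sum of the process and an empirical process}\label{s5}

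Let $c\in C^1[0,1]$, let $\{g_t\}$ be uniformly bounded, and consider
\[
J_n(t)=\Pn[c(G_{t,n}(Y_t))g_t],\qquad J(t)=P[c(U_t)g_t].
\]
The choice $g_t=q_0(Y_t)1_{(Y_t\le Z(t))}$ gives the rank form of the L-statistics with threshold $Z(t)$ that motivate \cite{lo}. Define $H_t$ with the weights $f_t=c'(U_t)g_t$.

\begin{proposition}
Suppose that $B_n^*$ converges and that $\{g_t\}$ is GC. Then, uniformly in $t$,
\[
\sqrt n(J_n(t)-J(t))=\Gn[c(U_t)g_t+H_t(Y_t)]+o_P(1).
\]
The left side converges if and only if $\{c(U_t)g_t\}$ is Donsker.
\end{proposition}

\begin{proof}
After rescaling, $|f_t|\le1$ and $|g_t|\le1$. Let $\varpi$ be the modulus of continuity of $c'$. By the mean value theorem and \eqref{jump},
\[
\big|\sqrt n(J_n(t)-J(t))-\Gn[c(U_t)g_t]-\beta_n(t)\big|\le\varpi(\|D_{t,n}\|_\infty)\,(S_n+\tau_n(t)/2).
\]
This is $o_P(1)$ uniformly in $t$, by Theorem \ref{atoms}(a), Lemma \ref{approx} and \eqref{sup}. Since $|(\Pn-P)U_t|\le\|D_{t,n}\|_\infty$, the family $\{U_t\}$ is GC, and hence so is $\{(1-U_t)f_t\}$. By Theorem \ref{atoms}(b), $\|\beta_n-N_n\|\to_P0$. The last assertion holds because $\{H_t(Y_t)\}$ is Donsker, and sums and differences of bounded Donsker families are Donsker.
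\end{proof}

\section{Some useful tools}\label{tools}

Here the margins are arbitrary and (RH) is not used. The letter $L$ denotes universal constants. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. Recall that a Lipschitz function on a subset of $[0,1]$ extends to $[0,1]$ with the same constant, and that additive constants affect neither $\Gn$ nor $\Var$.

\begin{lemma}\label{comp}
If $\mathcal G=\{g_t\}$ is a Donsker family with values in $[0,1]$, then $\{\phi(g):\phi\in\mathcal L,\ g\in\mathcal G\}$ is Donsker.
\end{lemma}

\begin{proof}
Let $Z_ng=n^{-1/2}\sum_j\xi_jg(X_j)$, where the $\xi_j$ are standard normal, independent of each other and of the sample. For $0<\delta<1$, put
\[
\Theta_{n,\delta}=\sup|Z_n(g-g')|,\qquad s_{n,\delta}=\delta+\sup\|g-g'\|_{L^2(\Pn)},
\]
both suprema being over $g,g'\in\mathcal G$ with $\|g-g'\|_{L^2(P)}\le\delta$. Since $\mathcal G$ is Donsker, $\lim_{\delta\to0}\limsup_n\E\Theta_{n,\delta}=0$ \cite[Lemmas 2.3.11 and 2.9.1]{vw}. Since $\{(g-g')^2\}$ is GC, $\limsup_n\E s_{n,\delta}\le2\delta$.

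Cover $\mathcal G$ by a minimal number $p_1$ of $L^2(P)$-balls $A\subset\mathcal G$ of radius $\delta$, with centers $g_A$. Cover $\mathcal L$ by a minimal number $p_2$ of uniform balls $B\subset\mathcal L$ of radius $\delta$, with centers $\phi_B$. We have $\log p_2\le L/\delta$, and $\delta^2\log p_1\to0$ as $\delta\to0$ by Sudakov's theorem \cite[Corollary 3.19]{lt}. Set
\[
M_{AB}=\sup_{g\in A,\ \phi\in B}|Z_n(\phi(g)-\phi_B(g_A))|.
\]
Given the sample, $Z_n\phi(g)$ is a Gaussian process whose canonical metric is at most $\|g-g'\|_{L^2(\Pn)}+\|\phi-\phi'\|_\infty$.

We use three facts about Talagrand's functional $\gamma_2$ (see \cite[(2.2) and Lemmas 2.1, 2.2]{boe}). For the canonical metric, it is equivalent to the expected supremum of a centered Gaussian process. On a product with the sum metric, it is at most three times the sum of its values on the factors. Finally, it is bounded by a constant times Dudley's entropy integral, which for $B$ is at most $L\sqrt\delta$. Together these give
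\[
\E_\xi M_{AB}\le L(\E_\xi\Theta_{n,\delta}+\sqrt\delta).
\]
Each $M_{AB}$ is an $s_{n,\delta}$-Lipschitz function of $(\xi_j)$. By Gaussian concentration,
\[
\E_\xi\max_{A,B}M_{AB}\le L(\E_\xi\Theta_{n,\delta}+\sqrt\delta)+s_{n,\delta}\sqrt{2\log(p_1p_2)}.
\]
Thus $\lim_{\delta\to0}\limsup_n\E\max_{A,B}M_{AB}=0$. By symmetrization, the same holds with $\Gn$ in place of $Z_n$. This is asymptotic tightness \cite[Theorem 1.5.6]{vw}.
\end{proof}

\begin{lemma}\label{approx}
Assume \eqref{dom} and that $\{V_t\}$ is Donsker. Then $N_n$ converges and $S_n=O_P(1)$. Moreover, for each $\varepsilon>0$ there are a constant $K$ and events $\Omega_n$, with $\liminf_n\mathbb P(\Omega_n)\ge1-\varepsilon$, on which the following holds. For every $t$ there is a distribution function $\tilde G$, depending on $t$ and on the sample, which has a density with respect to $G_t$ satisfying
\[
|d\tilde G/dG_t-1|\le K/\sqrt n\le1/2,
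\]
and for which $e=\sqrt n(G_{t,n}-\tilde G)$ satisfies
\begin{equation}\label{key}
\int|e|\,d\mu_t\le\varepsilon,\qquad\big|R_n(t)-\Pn[e(Y_t)f_t]\big|\le K\lambda_n+\varepsilon.
\end{equation}
\end{lemma}

No measurable choice of $\tilde G$ is needed, since it serves only to prove pathwise inequalities.

\begin{proof}
By Lemma \ref{comp}, $\mathcal F=\{\phi(V_t):\phi\in\mathcal L,\ t\in\T\}$ is Donsker. By \eqref{dom}, $|H_t(y)-H_t(y')|\le|v_t(y)-v_t(y')|$. So $H_t(Y_t)$ belongs to $\mathcal F$ up to an additive constant, and $N_n$ converges.

For a Borel function $h$ with $|h|\le1$, put $\psi_h(x)=\int_{[x,\infty)}h\,d\mu_t$. In the same way, $\psi_h(Y_t)$ belongs to $\mathcal F$ up to a constant, and $\psi_h$ has oscillation at most $1$. By Fubini's theorem,
\begin{equation}\label{dual}
\sqrt n\int hD_{t,n}\,d\mu_t=\Gn\psi_h(Y_t).
\end{equation}
Hence $S_n\le\sup_{g\in\mathcal F}|\Gn g|=O_P(1)$.

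Since $\mathcal F$ is Donsker and contains $0$, there are $\delta,M>0$ such that, for large $n$, with probability at least $1-\varepsilon$,
\[
\sup_{g\in\mathcal F}|\Gn g|\le M\qquad\text{and}\qquad\sup_{g\in\mathcal F,\ \Var g\le\delta}|\Gn g|\le\varepsilon/2.
\]
Put $K=M/\delta$. Let $\Omega_n$ be this event if $n\ge4K^2$, and empty otherwise. On $\Omega_n$,
\begin{equation}\label{offset}
\Gn g\le\varepsilon/2+K\Var g\qquad\text{for all }g\in\mathcal F.
\end{equation}

Fix an outcome in $\Omega_n$ and a time $t$. Let $\mathcal A$ be the convex set of functions
\[
a(y)=\int_{(-\infty,y]}b\,dG_t,\qquad\text{where }|b|\le K\text{ and }\int b\,dG_t=0.
\]
Let $d$ be the distance in $L^1(\mu_t)$ from $\sqrt nD_{t,n}$ to $\mathcal A$. By the Hahn--Banach theorem there is an $h$ with $|h|\le1$ such that, for every $a\in\mathcal A$,
\[
d\le\int h\,(\sqrt nD_{t,n}-a)\,d\mu_t=\Gn\psi_h(Y_t)-\int b\,\psi_h\,dG_t .
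\]
The equality uses \eqref{dual} and Fubini's theorem. The choice $b=K(\psi_h-\int\psi_h\,dG_t)$ is admissible, and by \eqref{offset} it gives
\[
d\le\Gn\psi_h(Y_t)-K\Var\psi_h(Y_t)\le\varepsilon/2.
\]
So some $a\in\mathcal A$, with density $b$, lies within $\varepsilon$ of $\sqrt nD_{t,n}$. Then $\tilde G=G_t+a/\sqrt n$ is a distribution function with density $1+b/\sqrt n$, and $e=\sqrt nD_{t,n}-a$ satisfies the first part of \eqref{key}. Finally,
\[
R_n(t)=\Pn[e(Y_t)f_t]-P[e(Y_t)f_t]+(\Pn-P)[a(Y_t)f_t].
\]
The second term is at most $\varepsilon$ in absolute value, by \eqref{dom}. Since $a(y)=-\int1_{(y<x)}b(x)\,dG_t(x)$, the third equals $-\int b\,\Lambda_{t,n}\,dG_t$, which is at most $K\lambda_n$ in absolute value.
\end{proof}

\begin{lemma}\label{sep}
\textup{(a)} If $\beta_n$ converges, then $N_n$ converges and $\|R_n\|\to_P0$.

\noindent\textup{(b)} If $\|R_n\|\to_P0$, then $\sup_t\Var\big(D_{t,n}(Y_t)f_t-\Lambda_{t,n}(Y_t)\big)\to_P0$.
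\end{lemma}

\begin{proof}
For signed measures $\nu,\nu'$ on $\mathcal X$, define
\[
\mathcal B_t(\nu,\nu')=\iint\{1_{(Y_t(x)\le Y_t(x'))}-U_t(x')\}f_t(x')\,d\nu(x)\,d\nu'(x').
\]
Then $\mathcal B_t(P,\cdot)=0$ and, with $\nu_n=\Pn-P$,
\[
\beta_n(t)=\sqrt n\,\mathcal B_t(\Pn,\Pn),\quad N_n(t)=\sqrt n\,\mathcal B_t(\Pn,P),\quad R_n(t)=\sqrt n\,\mathcal B_t(\nu_n,\nu_n).
\]
As $\mathcal B_t(\nu_n,\nu_n)$ is a degenerate V-statistic with a bounded kernel, $\E R_n(t)^2\le L/n$.

Changing one observation changes $\|\beta_n\|$ and $\|R_n\|$ by at most $L/\sqrt n$. By the Efron--Stein inequality, their variances are bounded. So each of these two sequences is bounded in $L^2$, and hence uniformly integrable, as soon as it is bounded in probability. Below, a prime refers to the sample $X_{n+1},\dots,X_{2n}$.

(a) The finite-dimensional limits of $\beta_n$ are those of $N_n$, so its limit is a tight Gaussian process with covariance $\Gamma$. Let $\rho$ be the standard deviation semimetric of that process, and put $\|z\|_\delta=\sup_{\rho(s,t)<\delta}|z(s)-z(t)|$. By \cite[Example 1.5.10]{vw} and uniform integrability, $(\T,\rho)$ is totally bounded and $\lim_{\delta\to0}\limsup_n\E\|\beta_n\|_\delta=0$. By bilinearity,
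\[
2\sqrt2\,\beta_{2n}(t)-\beta_n(t)-\beta_n'(t)=\sqrt n\{\mathcal B_t(\Pn,\Pn')+\mathcal B_t(\Pn',\Pn)\}.
\]
The conditional expectation of the right side given $X_1,\dots,X_n$ is $N_n(t)$. Jensen's inequality gives
\[
\E\|N_n\|_\delta\le2\sqrt2\,\E\|\beta_{2n}\|_\delta+2\,\E\|\beta_n\|_\delta,
\]
so $N_n$ converges. Then $R_n$ is asymptotically $\rho$-equicontinuous and tends to $0$ at each point, whence $\|R_n\|\to_P0$.

(b) By uniform integrability, $\E\|R_n\|\to0$. Put $\chi_t=D_{t,n}(Y_t)f_t-\Lambda_{t,n}(Y_t)$, so that $|\chi_t|\le3$. Since $\nu_n$ and $\nu_n'$ vanish on constants,
\[
2\sqrt2\,R_{2n}(t)-R_n(t)-R_n'(t)=\sqrt n\{\mathcal B_t(\nu_n,\nu_n')+\mathcal B_t(\nu_n',\nu_n)\}=\Gn'\chi_t.
\]
Hence $\E\sup_t\E'|\Gn'\chi_t|\to0$. We conclude by H\"older's inequality:
\[
\Var\chi_t\le(\E'|\Gn'\chi_t|)^{2/3}(\E'|\Gn'\chi_t|^4)^{1/3}\le L(\E'|\Gn'\chi_t|)^{2/3}.\qedhere
\]
\end{proof}

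\begin{lemma}\label{lln}
Assume \textup{(U)}.

\noindent\textup{(a)} If $\|R_n\|\to_P0$, then $\{(1-U_t)f_t\}$ is GC.

\noindent\textup{(b)} If $\{(1-U_t)f_t\}$ is GC, then $\lambda_n\to_P0$.

\noindent\textup{(c)} For continuous margins, $\{(1-U_t)f_t\}$ is GC if and only if $\{f_t\}$ is.
\end{lemma}

\begin{proof}
Outside $\T_\eta$, each quantity that must tend to zero is at most $2\eta$. So it is enough to argue on $\T_\eta$, and we may assume $d_n:=\sup_t\|D_{t,n}\|_\infty\to_P0$. Then $\{1_{(Y_t<y)}:t\in\T,\ y\in\mathbb R\}$ is GC. So is $\{U_t\}$, because $(\Pn-P)U_t=-\int D_{t,n}(y-)\,dG_t(y)$. Since $G_t(G_t^{-1}(u)-)\le u$, we also have
\begin{equation}\label{mass}
P(G_t(Y_t-)\le u)\ge u,\qquad0<u<1.
\end{equation}
Fix $\delta\in(0,1)$.

(a) By Lemma \ref{sep}(b) and $d_n\to_P0$, we have $s_n^2:=\sup_t\Var\Lambda_{t,n}(Y_t)\to_P0$. By Fubini's theorem, the mean of $\Lambda_{t,n}(Y_t)$ under $P$ is $(\Pn-P)[(1-U_t)f_t]$. If $G_t(y-)\le\delta$, then
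\[
|\Lambda_{t,n}(y)|\le G_{t,n}(y-)+G_t(y-)\le2\delta+d_n.
\]
By \eqref{mass}, such $y$ carry mass at least $\delta$. Chebyshev's inequality therefore gives
\[
\sup_t|(\Pn-P)[(1-U_t)f_t]|\le2\delta+d_n+s_n/\sqrt\delta.
\]
Let $n\to\infty$ and then $\delta\to0$.

(b) The functions $f_t^\delta=(1-U_t)f_t/\max(1-U_t,\delta)$ form a GC family, and so do the products $f_t^\delta1_{(Y_t<y)}$. If $G_t(y-)\le1-\delta$, such a product equals $f_t1_{(Y_t<y)}$. By \eqref{mass} the other $y$ carry mass at most $\delta$, and $|\Lambda_{t,n}|\le2$. Hence $\lambda_n\le2\delta+o_P(1)$.

(c) If $\{f_t\}$ is GC, so is its product with $\{1-U_t\}$. Conversely, if that product is GC, so is $\{f_t^\delta\}$, and
\[
|f_t-f_t^\delta|\le\big(1-(1-U_t)/\delta\big)^+.
\]
The functions on the right form a GC family, and they have mean $\delta/2$ because $U_t$ is uniform. Thus $\sup_t|(\Pn-P)f_t|\le\delta+o_P(1)$.
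\end{proof}

\section{Conclusion}

For continuous margins and nonnegative reverse H\"older weights, the uniform weak law of the residual process is equivalent to two properties of ordinary empirical processes: a central limit theorem for the linear part and a law of large numbers for the weights. Up to sign, no other continuous score admits this criterion. For arbitrary margins and bounded weights, the question is settled whenever the simple process converges, and that assumption is itself necessary for weights bounded below by a positive constant. We have not treated unbounded weights, nor general weights in the case where no dominating family satisfies the hypothesis of Theorem \ref{main}(a) and the simple process does not converge.

\end{document}
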